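\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\begin{document}

\title{On the Turing Completeness of Three-Gene and of Induced Hybrid Gene Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Turing Completeness of Three-Gene and of Induced HGRNs}
\institute{}
\maketitle

\begin{abstract}
Hybrid gene regulatory networks (HGRNs) are hybrid systems whose velocity is constant on each cell of an integer grid. Wurm and Sun showed that they are Turing powerful, using $m+7$ genes for a machine with $m$ states, and asked whether networks induced by a weighted influence graph are Turing powerful as well. We prove that three genes suffice: two Boolean genes and one whose number of levels depends on the machine. Three is optimal, because reachability is decidable for rational networks with at most two genes. We then answer the question of Wurm and Sun. Induced HGRNs, with no bound on the number of genes, are Turing powerful even if no gene regulates itself and the weight matrix has rank at most three. In both simulations, the trajectory neither slides nor bifurcates while the machine is running.
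\end{abstract}

\section{Introduction}

A hybrid system combines continuous motion with discrete changes of mode. Hybrid gene regulatory networks (HGRNs) \cite{behaegel,cornillon} use this combination to add time to the discrete gene networks of Thomas \cite{thomas}. Every gene has finitely many expression levels, and the current levels determine a constant velocity, called the celerity. A trajectory that meets a wall it cannot cross slides along it, and a trajectory that meets several walls at once may bifurcate.

The basic verification problem for these models is reachability. Sun, Folschette and Magnin \cite{SFM} treat it for trajectories that reach a fixed point or approach a cycle. Wurm and Sun \cite[Theorem 1]{WS} proved that HGRNs are Turing powerful, so the general problem is undecidable. For a machine with $m$ states, their network has $m+7$ genes. It uses sliding, and its celerities are chosen separately for different combinations of levels. The same paper singles out the \emph{induced} networks as a natural subclass. In these, all genes are Boolean and each celerity is a weighted sum of the influences of single genes. The first open question of \cite{WS} is whether induced networks are Turing powerful.

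The closest relatives of HGRNs are piecewise-constant derivative (PCD) systems. Asarin, Maler and Pnueli \cite{AMP,MP} showed that reachability for deterministic PCD systems is decidable in dimension two and undecidable in dimension three. A PCD system, however, may use arbitrary polyhedral regions with an independent velocity on each. We have to work with a grid, and for induced networks also with additive velocities.

In this work, we meet both restrictions with one construction, a system of the form
\begin{equation}\label{eq:star}
\dot x=a(z),\qquad \dot y=b(z),\qquad \dot z=1-\operatorname{sgn}x-\operatorname{sgn}y ,
\end{equation}
in which the whole machine is stored in two step functions $a$ and $b$. Our contributions are:
\begin{itemize}
\item HGRNs with three genes, two of them Boolean, are Turing powerful. The simulation uses neither sliding nor indeterminism, and reachability is undecidable for one fixed network of this kind.
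\item Induced HGRNs are Turing powerful, even for influence graphs without loops whose weight matrix has rank at most three. Here the number of genes depends on the machine. If we drop the rank bound and let several genes switch at the same instant, all non-zero weights can be taken equal to $1$, or all equal to $-1$.
\item Reachability is decidable for rational HGRNs with at most two genes, sliding and indeterminism included. Hence three is the least number of genes for which it is undecidable.
\end{itemize}

Several ingredients come from earlier work. We start from reversible Turing machines \cite{bennett,MSG} and follow Moore \cite{moore} in viewing them as area-preserving maps between rectangles. Cardona, Miranda, Peralta-Salas and Presas \cite{CMPP} realized such maps as return maps of smooth three-dimensional flows. The preprint \cite{shear} realizes them by smooth shear flows of a forced fluid, and our Lemma \ref{lem:rect} is a piecewise linear counterpart of such a decomposition into shears. The main new step is to obtain the shears, and the return path that iterates them, from the autonomous system \eqref{eq:star}. The decidability proof adapts the planar method of \cite{AMP,MP}.

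Section \ref{sec:pre} fixes the definitions. Section \ref{sec:three} contains the simulation with three genes, Section \ref{sec:ind} treats induced networks, and Section \ref{sec:two} treats two genes. We close with some remaining questions.

\section{Preliminaries and the Reachability Problem}\label{sec:pre}

We use the model of \cite{SFM,WS}. All celerities and weights are rational.

\begin{definition}[HGRN]
A \emph{HGRN} on $N$ genes consists of a set $E=\prod_{i=1}^N\{0,\dots,n_i\}$ of \emph{discrete states} and a \emph{celerity function} $c:E\to\mathbb Q^N$. A \emph{hybrid state} is a pair $(\pi,d)\in[0,1]^N\times E$, and its \emph{position} is $d+\pi$. The \emph{boundaries} of $d$ in direction $i$ are the sets of hybrid states $(\pi,d)$ with $\pi^i=0$ and with $\pi^i=1$.
\end{definition}

Gene $i$ is \emph{Boolean} if $n_i=1$. In that case we put $\sigma_i=2d_i-1\in\{-1,1\}$ and shift its position to $[-1,1]$, so that its threshold lies at $0$.

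\begin{definition}[Trajectory]
Consider a boundary of $d$ in direction $i$ through which $c(d)$ points outwards. It is an \emph{output boundary} if there is a discrete state $d'$ behind it with $c(d)^i\,c(d')^i>0$, and \emph{attractive} otherwise.

A \emph{trajectory} starts in a hybrid state that lies on no boundary. Whenever it lies on one or more output boundaries, it instantly crosses one of them. Otherwise it moves with velocity $c(d)$, except that the components normal to the attractive boundaries it lies on are replaced by $0$. This is called \emph{sliding}.

A trajectory is \emph{transversal} if it crosses every boundary at which it arrives and never lies on two boundaries of its discrete state at once.
\end{definition}

The case $c(d')^i=0$ is not specified in \cite{WS}, and none of our results depends on how it is treated. A transversal trajectory does not slide, and it is the only trajectory with its initial state.

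\begin{definition}[Reachability problem]
The input is a HGRN and two sets $S,T$ of hybrid states given by rational linear inequalities. The question is whether some trajectory starting in $S$ is in $T$ at a positive time, after finitely many crossings.
\end{definition}

\begin{definition}[Induced HGRN]
An \emph{influence graph} assigns a weight $\rho(i,j)\in\mathbb Q$ to each ordered pair of genes. It \emph{induces} the HGRN with Boolean genes and
\[c(d)^j=\sum_{i=1}^N\rho(i,j)\,\sigma_i .\]
It is \emph{loop-free} if $\rho(i,i)=0$ for all $i$.
\end{definition}

Our Turing machines have one tape, an alphabet $\{0,\dots,\nu-1\}$ with blank $0$, and states $q_1,\dots,q_m$. A \emph{write instruction} $[q,s,s',q']$ applies in state $q$ on the symbol $s$, writes $s'$ and enters $q'$. A \emph{move instruction} $[q,\delta,q']$ applies in state $q$, moves the head by $\delta\in\{-1,0,1\}$ and enters $q'$. No instruction leaves the final state $q_m$. We call a machine \emph{reversible} if
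\begin{itemize}
\item any two instructions leaving the same state are write instructions that read different symbols, and
\item any two instructions entering the same state are write instructions that write different symbols.
\end{itemize}
A configuration is a triple $(q,l,r)$. The sequence $r$ lists the tape from the head to the right, and $l$ lists the rest of the tape from right to left. Both are eventually blank. We use the following result of Morita, Shirasaki and Gono, which builds on \cite{bennett}.

\begin{proposition}[\cite{MSG}]\label{prop:rev}
From a deterministic Turing machine $M_0$ one can compute a reversible machine $M$, and from each input of $M_0$ a non-final configuration of $M$, with the following property. The run of $M$ from this configuration ends in the final state if $M_0$ halts on the input, and it is infinite otherwise.
\end{proposition}

\begin{definition}[Simulation]\label{def:sim}
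A \emph{simulation} of a reversible machine $M$ by a HGRN consists of a discrete state $d_f$ and a computable injective map $h$ from non-final configurations to rational hybrid states on no boundary. We require the following for every run $\gamma_0,\gamma_1,\dots$ with $\gamma_0$ non-final that is infinite or ends in the final state, and for every maximal trajectory starting in $h(\gamma_0)$:
\begin{itemize}
\item The trajectory visits $h(\gamma_j)$ for all non-final $\gamma_j$, in order. Each step takes finitely many crossings and a time between two positive constants depending only on $M$.
\item The trajectory enters $d_f$ if and only if the run is finite.
\end{itemize}
The simulation is \emph{transversal} if these trajectories are transversal as long as they have not entered $d_f$. A class of HGRNs is \emph{Turing powerful} if from every reversible $M$ one can compute a network in the class together with a simulation of $M$.
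\end{definition}

Finally, we give a name to the networks of the form \eqref{eq:star}.

\begin{definition}[Star network]
The \emph{star network} of a finite sequence of vectors $v_k=(a_k,b_k)\in\mathbb Q^2$, $k=0,1,\dots$, has two Boolean genes $X,Y$ and a gene $Z$ with one level for each $k$. When $Z$ has level $k$, the celerity is
\[(a_k,\;b_k,\;1-\sigma_X-\sigma_Y).\]
\end{definition}

We write $(x,y,z)$ for the position and call the region $k\le z\le k+1$ \emph{layer} $k$. The vertical celerity $w=1-\sigma_X-\sigma_Y$ depends only on the quadrant of $(x,y)$:
\[
\begin{array}{llcll}
A=\{x>0,\ y<0\}: & w=1, &\qquad& B=\{x<0,\ y<0\}: & w=3,\\[2pt]
C=\{x<0,\ y>0\}: & w=1, && D=\{x>0,\ y>0\}: & w=-1.
\end{array}
\]
No component of the celerity depends on the level of its own gene, so no inner boundary is attractive. Dividing $x$, $y$ and all $v_k$ by the same positive number changes no sign. We may therefore let $(x,y)$ range over $\mathbb R^2$ and rescale into $(-1,1)^2$ at the end.

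\begin{example}\label{ex:turn}
Let $(x,y)\in A$ with $|y|<3$. A trajectory that enters a layer with vector $(0,3)$ from below at $(x,y)$ climbs at unit speed. After time $|y|/3<1$ it crosses into $D$ and starts to descend. It leaves the layer through the bottom at $(x,-y)$, after total time $2|y|/3$. In the same way, a layer with vector $(0,-3)$ that is entered from above at $(x,-y)$ is left through the top at $(x,y)$. Together, these two layers form an oscillator. We will insert the machine between them.
\end{example}

\section{Turing completeness with three genes}\label{sec:three}

\begin{theorem}\label{thm:three}
Star networks are Turing powerful, by transversal simulations. In particular, this holds for HGRNs with three genes of which two are Boolean.
\end{theorem}

The trajectory will perform one step of the machine while it climbs in $A\cup B\cup C$, and then return through $D$. We prepare the proof by studying what can be computed on the way up.

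Let $p,p'\in A\cup B\cup C$. We say that $v\in\mathbb Q^2$ \emph{takes $p$ to $p'$} if $p'=p+tv$ for some $t>0$, the segment from $p$ to $p'$ misses the closure of $D$, and
\[\int_0^t w(p+sv)\,ds=1 .\]
A trajectory that enters a layer with vector $v$ from below at $p$ then leaves it through the top at $p'$, after time $t\le1$. It is transversal there, because it avoids the origin and meets the axes only strictly inside the layer. A \emph{word} is a finite sequence of vectors, which act one after the other from left to right. We use three rules.
\begin{description}
\item[(R1)] If $p$ and $p+v/3$ lie in $B$, then $v$ takes $p$ to $p+v/3$. If $p$ and $p+v$ lie in $A$, then $v$ takes $p$ to $p+v$.
\item[(R2)] Let $(x,y)\in B$, $3x+a>0$ and $t=1+2x/a$. If $y+bt<0$, then $(a,b)$ takes $(x,y)$ to $(3x+a,\,y+bt)\in A$.
\item[(R3)] If $v$ takes $p$ to $p'$, then $-v$ takes $p'$ to $p$.
\end{description}
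Rules (R1) and (R3) are immediate. In (R2), the point spends time $-x/a$ in $B$ and gains height $-3x/a<1$. It then spends time $1+3x/a$ in $A$, so the total time is $t$.

Write $u_+=\max(u,0)$. A \emph{shear} is a map
\[(x,y)\mapsto\bigl(x,\;y+\kappa(x-\theta)_+\bigr)\qquad\text{or}\qquad(x,y)\mapsto\bigl(x+\kappa(y-\theta)_+,\;y\bigr)\]
with $\kappa,\theta\in\mathbb Q$. Its \emph{hinge} is the line $x=\theta$ or $y=\theta$, respectively. Let $K$ be a finite union of compact rational polygons. A map $g$ on $K$ is a \emph{shear product} if there are shears $S_1,\dots,S_r$ such that $g=S_r\circ\dots\circ S_1$ on $K$ and, for each $j$, the set
\[K_{j-1}=S_{j-1}\circ\dots\circ S_1(K)\]
misses the hinge of $S_j$. Compositions of shear products are shear products. So are inverses, since a shear fixes its hinge and is inverted by changing the sign of $\kappa$.

\begin{lemma}\label{lem:word}
Let $g$ be a shear product on $K$, with $K\subseteq B$ and $g(K)\subseteq B$. Then one can compute a word whose vectors sum to zero and which takes every $p\in K$ to $g(p)$.
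\end{lemma}

\begin{proof}
Consider first a shear $S(x,y)=(x,y+\kappa(x-\theta)_+)$ with $\theta<0$. Put $a=-3\theta$ and $b=\kappa a/2$. We claim that the word
\begin{equation}\label{eq:word}
(a,b),\quad(-a,0),\quad(0,-b)
\end{equation}
takes $(x,y)$ to $S(x,y)\in B$ whenever $x<0$, $x\ne\theta$ and $y<-|b|$. If $x<\theta$, then $x+a/3<0$, and (R1) gives
\[(x,y)\to(x+a/3,\;y+b/3)\to(x,\;y+b/3)\to(x,y).\]
If $\theta<x<0$, then $3x+a>0$ and $t=1+2x/a\in(1/3,1)$, and we get
\[(x,y)\to(3x+a,\;y+bt)\to(x,\;y+bt)\to(x,\;y+bt-b/3).\]
Here the first step is (R2), the second is (R2) for the vector $(a,0)$ reversed by (R3), and the third is (R1). All second coordinates are negative because $y<-|b|$. Since $bt-b/3=(2b/a)(x+a/3)=\kappa(x-\theta)$, the claim follows. Shears of the second kind are symmetric, with $C$ in place of $A$.

Now let $g=S_r\circ\dots\circ S_1$. For each $j$ we choose an offset $o_j\in\mathbb Q^2$ such that the claim applies to the translated shear $p+o_j\mapsto S_j(p)+o_j$ on all of $K_{j-1}+o_j$. For a shear of the first kind, choose the first coordinate of $o_j$ so that the translated set and the translated hinge lie in $\{x<0\}$. This determines $a$ and $b$. Then choose the second coordinate so that the translated set lies in $\{y<-|b|\}$. For the second kind, exchange the coordinates.

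Let $W_j$ be the resulting word of length three, and put $o_0=o_{r+1}=0$. The sets $K_{j-1}+o_{j-1}$ and $K_{j-1}+o_j$ lie in $B$ for $1\le j\le r+1$. By (R1), the vector $3(o_j-o_{j-1})$ translates the first onto the second. Hence
\[3(o_1-o_0),\ W_1,\ 3(o_2-o_1),\ W_2,\ \dots,\ W_r,\ 3(o_{r+1}-o_r)\]
takes $p$ to $g(p)$. Each $W_j$ has sum zero, and the other vectors telescope.\hfill$\blacksquare$
\end{proof}

A finite family of compact sets is \emph{$x$-separated} if their projections to the $x$-axis lie in pairwise disjoint compact intervals, and \emph{$y$-separated} is defined likewise. The family is \emph{columned} if it can be divided into groups such that each group is $y$-separated and the unions of the groups are $x$-separated.

\begin{lemma}\label{lem:rect}
Let $(R_i)$ be a columned family of compact axis-parallel rational rectangles. Let $g$ act on each $R_i$ as a rational affine map with linear part $\operatorname{diag}(\lambda_i,1/\lambda_i)$, and suppose that $(g(R_i))$ is columned. Then $g$ is a shear product on $\bigcup_iR_i$, and the shears can be computed.
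\end{lemma}

\begin{proof}
On an $x$-separated family of rational polygons, every map that acts on the $i$-th member as
\begin{equation}\label{eq:step}
(x,y)\mapsto(x,\;y+\alpha_ix+\mu_i),\qquad\alpha_i,\mu_i\in\mathbb Q,
\end{equation}
is a shear product. Indeed, take a continuous piecewise linear function with rational data that vanishes far to the left, equals $\alpha_ix+\mu_i$ on the $i$-th interval, and has all its breakpoints outside these intervals. It is a finite sum of terms $\kappa(x-\theta)_+$, one for each breakpoint $\theta$. The corresponding shears preserve $x$, so their hinges are missed. We call \eqref{eq:step} a \emph{vertical step}. Whatever the $\alpha_i$ are, the images become $y$-separated if the $\mu_i$ are chosen far enough apart. Symmetrically, a \emph{horizontal step} applies to a $y$-separated family and can make it $x$-separated.

A vertical step with $\alpha_i=0$, applied to the unions of the groups, makes a columned family $y$-separated. Let $\varphi$ and $\psi$ be such steps for $(R_i)$ and $(g(R_i))$. It suffices to show that $\psi\circ g\circ\varphi^{-1}$ is a shear product, and this map has the same linear parts as $g$. So we may assume that both families are $y$-separated.

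We use the standard factorization
\[
\begin{pmatrix}\lambda&0\\0&\frac1\lambda\end{pmatrix}=
\begin{pmatrix}1&0\\\frac{\lambda-1}{\lambda^2}&1\end{pmatrix}
\begin{pmatrix}1&-\lambda\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\frac{1-\lambda}{\lambda}&1\end{pmatrix}
\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
Apply a horizontal, a vertical, a horizontal and a vertical step whose linear parts on the $i$-th set are these factors for $\lambda=\lambda_i$, read from right to left. In the first three steps, choose the constants so that the family is separated as the next step requires. In the fourth, choose them so that the second coordinate of the composition agrees with that of $g$. The composition now differs from $g$ by a horizontal translation on each $R_i$. Its images are $y$-separated, because the sets $g(R_i)$ are. One more horizontal step yields $g$.\hfill$\blacksquare$
\end{proof}

\begin{proof}[of Theorem \ref{thm:three}]
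Let $M$ be a reversible machine.

\medskip\noindent\emph{Encoding.}
Put $\beta=2\nu$. For a sequence $r=s_1s_2\dots$ of symbols, let
\[[r]=\sum_{i\ge1}2s_i\beta^{-i}\in[0,1].\]
Then $[sr]=(2s+[r])/\beta$ lies in $I_s=[2s/\beta,(2s+1)/\beta]$, and these intervals are pairwise disjoint. The \emph{block} of the state $q_j$ is the square $O_j+[0,1]^2$, where
\[O_j=(-2j,-2)\quad\text{for }j<m,\qquad O_m=(-2m,-5).\]
The blocks lie in $B$ and are $x$-separated. We encode $\gamma=(q_j,l,r)$ as the point $e(\gamma)=O_j+([r],[l])$.

An instruction from $q$ to $q'$ maps rectangles in the block of $q$ onto rectangles in the block of $q'$. In coordinates $(\xi,\eta)\in[0,1]^2$ relative to the blocks, the maps are as follows. The second and third rows stand for one rectangle for each symbol $s$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
{[q,s,s',q']} & I_s\times[0,1]\to I_{s'}\times[0,1] & \bigl(\xi+2(s'-s)/\beta,\ \eta\bigr)\\[3pt]
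{[q,1,q']} & I_s\times[0,1]\to[0,1]\times I_s & \bigl(\beta\xi-2s,\ (\eta+2s)/\beta\bigr)\\[3pt]
{[q,-1,q']} & [0,1]\times I_s\to I_s\times[0,1] & \bigl((\xi+2s)/\beta,\ \beta\eta-2s\bigr)\\[3pt]
{[q,0,q']} & [0,1]^2\to[0,1]^2 & (\xi,\eta)
\end{array}
\]
By the first condition of reversibility, the source rectangles in a block are disjoint vertical strips, or disjoint horizontal strips, or the block alone. By the second condition, the same holds for the target rectangles. Both families are thus columned. The table defines a map $g$ with $g(e(\gamma))=e(\gamma')$ whenever $\gamma'$ is the successor of $\gamma$. By Lemmas \ref{lem:rect} and \ref{lem:word}, we can compute a word $W$ with sum zero that takes $e(\gamma)$ to $e(\gamma')$ for all such $\gamma$.

\medskip\noindent\emph{Making room for the return.}
On its way down, the trajectory is moved by the same vectors as on its way up, and it must not be pushed out of $D$. We therefore extend $W$ to a word whose partial sums are non-positive.

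Choose an integer $L>6m$ that exceeds both coordinates of every partial sum of $W$. Put $\iota(x,y)=(3x+L,y)$. This map sends all blocks into $A$. Let $P$ be the word
\[(-L,0),\quad(0,-3L),\quad(L,0),\quad(0,L),\quad(-L,0).\]
For $p=(x,y)$ in a block, (R1)--(R3) show that $P$ acts as
\[\iota(p)\to p\to(x,y-L)\to\iota(x,y-L)\to\iota(p)\to p .\]
Its partial sums are $(-L,0)$, $(-L,-3L)$, $(0,-3L)$, $(0,-2L)$ and $(-L,-2L)$. Let $\bar P$ consist of the negated vectors of $P$ in reverse order. By (R3), it takes $p$ to $\iota(p)$.

Write the concatenation $P\,W\bar P$ as $v_1,\dots,v_n$. It takes $\iota(e(\gamma))$ to $\iota(e(\gamma'))$. Its partial sums $\Gamma_k=v_1+\dots+v_k$ satisfy
\begin{equation}\label{eq:sums}
\Gamma_0=\Gamma_n=0\qquad\text{and}\qquad\Gamma_k\le0\ \text{ in both coordinates, for all }k.
\end{equation}
Indeed, within $W$ they equal $(-L,-2L)$ plus a partial sum of $W$, and within $\bar P$ they retrace the partial sums of $P$.

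\medskip\noindent\emph{The network.}
We take the star network of $v_0,\dots,v_{n+2}$, where
\[v_0=(0,-3),\qquad v_{n+1}=(0,3),\qquad v_{n+2}=(0,0).\]
Let $d_f$ be the discrete state given by the quadrant $A$ in layer $n+2$. For a non-final $\gamma$, let $h(\gamma)$ be the hybrid state at height $z=5/6$ over the point $\iota(e(\gamma))+(0,1/2)\in A$.

Suppose that $\gamma$ has the successor $\gamma'$, and put $(x',y')=\iota(e(\gamma'))$. The trajectory from $h(\gamma)$ reaches height $1$ at $\iota(e(\gamma))$ after time $1/6$. It climbs through the layers $1,\dots,n$ and enters layer $n+1$ at $(x',y')\in A$. There are two cases.

If $\gamma'$ is final, then $y'\le-4$. The trajectory stays in $A$ throughout layer $n+1$ and enters $d_f$. There $(x,y)$ keeps the value $(x',y'+3)$, from which $\gamma'$ can be read off.

If $\gamma'$ is not final, then $-2\le y'\le-1$. By Example \ref{ex:turn}, the trajectory turns inside layer $n+1$ and comes back to height $n+1$ at $(x',-y')\in D$. As long as it stays in $D$, it descends through layer $k$ in time $1$ and is displaced by $v_k$. It thus reaches height $k+1$ at
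\[(x',-y')+\Gamma_n-\Gamma_k,\qquad k=n,\dots,0 .\]
By \eqref{eq:sums}, all these points lie in $D$, and $D$ is convex. So the trajectory does stay in $D$, and it reaches height $1$ at $(x',-y')$. By Example \ref{ex:turn} again, it turns in layer $0$ at height $1-|y'|/3\in[1/3,2/3]$ and climbs towards $(x',y')$ at height $1$. At height $5/6$ it is in $h(\gamma')$.

The trajectory is transversal in all these phases. The passage from $h(\gamma)$ to $h(\gamma')$ avoids $d_f$, has finitely many crossings, and takes a time between $n$ and $2n+3$. During one step, at most time $2$ is spent in each of the layers $0,\dots,n+1$. Hence $|x|$ and $|y|$ always stay below
\[\Lambda=L+5+2\sum_k\|v_k\|_\infty .\]
Dividing $x$, $y$ and all $v_k$ by $\Lambda$ gives the required network and simulation.\hfill$\blacksquare$
\end{proof}

\begin{corollary}\label{cor:three}
There are a fixed HGRN with three genes, two of them Boolean, and a fixed discrete state $d_f$ such that it is undecidable whether $d_f$ is reachable from a given rational hybrid state.
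\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:rev} to a machine with undecidable halting problem, and Theorem \ref{thm:three} to the resulting reversible machine.\hfill$\blacksquare$
\end{proof}

\section{Turing completeness of induced networks}\label{sec:ind}

The celerity of a star network is already a sum of contributions of single genes. It remains to replace $Z$ by Boolean genes. We use one gene for each threshold, as Van Ham \cite{vanham} does for discrete networks. Giving all these genes the same small celerity makes the replacement exact in continuous time.

\begin{theorem}\label{thm:ind}
Induced HGRNs are Turing powerful, by transversal simulations. This holds already for loop-free influence graphs whose weight matrix has rank at most three.
\end{theorem}

\begin{proof}
Let $v_0,\dots,v_{n+2}$ be the rescaled vectors from the proof of Theorem \ref{thm:three}. We use the Boolean genes $X,Y,U,Z_1,\dots,Z_{n+2}$. For $1\le k\le n+2$, put
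\begin{align*}
\bigl(\rho(Z_k,X),\rho(Z_k,Y)\bigr)&=\frac{v_k-v_{k-1}}2, &
\rho(X,Z_k)=\rho(Y,Z_k)&=-\frac1{n+3},\\
\bigl(\rho(U,X),\rho(U,Y)\bigr)&=\frac{v_0+v_{n+2}}2, &
\rho(U,Z_k)&=\frac1{n+3}.
\end{align*}
All other weights are $0$, so the graph is loop-free. In the weight matrix, the column of $U$ is zero and the columns of the $Z_k$ are equal. Hence its rank is at most three.

Consider a hybrid state of the star network with position $(x,y,z)$ in which $Z$ has level $j$. We assign to it the following hybrid state of the induced network. The genes $X$ and $Y$ are unchanged, and $U$ has position $1/2$, so that $\sigma_U=1$. The gene $Z_k$ has position
\[z_k=\frac{z-k}{n+3}\in(-1,1),\]
with $\sigma_{Z_k}=1$ exactly for $k\le j$. In this state, the celerity of $(X,Y)$ is
\[\frac{v_0+v_{n+2}}2+\frac{v_j-v_0}2-\frac{v_{n+2}-v_j}2=v_j .\]
The celerity of $U$ is $0$, and that of each $Z_k$ is $(1-\sigma_X-\sigma_Y)/(n+3)$. So the assignment respects the continuous motion.

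The genes $U$ and $Z_k$ are never on an outer boundary in these states, and $Z_k$ is at its threshold exactly when $z=k$. A crossing of $Z$ between the levels $k-1$ and $k$ thus corresponds to a crossing of $Z_k$ alone, in the same direction. Crossings of $X$ and $Y$ are unchanged. Hence transversal trajectories are mapped to transversal trajectories, and the images of $h$ and $d_f$ form a transversal simulation.\hfill$\blacksquare$
\end{proof}

Neither weights of different sizes nor a mixture of activation and inhibition is needed. This follows by the familiar dual-rail device, which represents a variable together with its negation.

\begin{corollary}\label{cor:unit}
Let $\varepsilon\in\{1,-1\}$. The HGRNs induced by loop-free influence graphs with all weights in $\{0,\varepsilon\}$ are Turing powerful, by simulations in which several genes cross at the same instant.
\end{corollary}

\begin{proof}
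Multiplying all weights by a positive number only rescales time. So we may assume that the weights $\rho(i,j)$ of Theorem \ref{thm:ind} are integers, of absolute value at most $H$. Replace each gene $i$ by $2H$ copies $(i,s,r)$, where $s\in\{1,-1\}$ and $1\le r\le H$. The edge from $(i,s,r)$ to $(j,s',r')$ gets weight $\varepsilon$ if
\[r\le|\rho(i,j)|\quad\text{and}\quad\varepsilon s=s'\operatorname{sgn}\rho(i,j),\]
and weight $0$ otherwise. Copies of the same gene do not influence each other.

Lift a hybrid state by giving $(i,s,r)$ the sign $s\sigma_i$ and $s$ times the position of $i$. In a lifted state, the celerity of $(j,s',r')$ is
\[\sum_i|\rho(i,j)|\;s'\operatorname{sgn}\rho(i,j)\;\sigma_i=s'\,c(d)^j .\]
So the lift respects the continuous motion.

When gene $i$ crosses its threshold in a transversal trajectory, its $2H$ copies lie on output boundaries, and no other gene lies on a boundary. The crossing of one copy does not change the celerity of any copy of $i$. Hence each copy crosses exactly once at this instant, and every order of these crossings ends in the lifted state. It follows that every trajectory from the lift of $h(\gamma_0)$ follows the lifted simulation. It enters the lift of $d_f$ exactly if the copies of $Z_{n+2}$ cross, that is, exactly if the run is finite.\hfill$\blacksquare$
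\end{proof}

As in Corollary \ref{cor:three}, each of the classes in Theorem \ref{thm:ind} and Corollary \ref{cor:unit} contains a fixed network with undecidable reachability problem.

\section{Decidability with two genes}\label{sec:two}

We now show that the number of genes in Theorem \ref{thm:three} cannot be lowered. Wurm and Sun observe that \cite{AMP} excludes what they call proper chaos in dimension two \cite[Lemma 1]{WS}. A decision procedure also has to handle sliding and indeterminism. We reduce both to a search among the vertices of the grid, and use the method of \cite{AMP,MP} between vertices.

\begin{theorem}\label{thm:two}
The reachability problem is decidable for HGRNs with at most two genes and rational celerities.
\end{theorem}

\begin{proof}
After adding an idle gene if necessary, we have two genes. Call an open unit edge of the grid \emph{passable} if it lies between two discrete states whose celerities cross it in the same direction. Let $G$ be the union of the passable edges. For $u\in G$, let $f(u)$ be the next point at which the trajectory through $u$ meets the grid, provided this point lies in $G$. Then $f$ is a partial injective map. For passable edges $e$ and $e'$, the points of $e$ that $f$ maps into $e'$ form a rational open interval, possibly empty. On it, $f$ is a non-constant rational affine map, which we call a \emph{branch}. The inverse $f^{-1}$ arises in the same way from the negated celerities. We will prove:
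\begin{quote}
$(*)$ For rational intervals $I,J$ in passable edges, it is decidable whether $f^k(u)\in J$ for some $u\in I$ and $k\ge0$.
\end{quote}
Here an interval may or may not contain its ends, and it may be a single point.

\medskip\noindent\emph{Reduction to $(*)$.}
A \emph{corner} is a hybrid state whose position is a vertex of the grid. There are finitely many corners. Cutting a trajectory from $S$ to $T$ at its corners gives pieces that lead from $S$ or a corner to $T$ or a corner, with no corner in between. Conversely, such pieces can be concatenated at corners. If we can decide for each pair of ends whether a piece exists, reachability becomes a search in a finite graph.

A trajectory on a non-passable open edge stays on that edge until it arrives at a vertex. A piece that avoids $G$ is therefore a single crossing at a vertex, or it consists of at most two straight segments. Every other piece consists of one segment leading to $G$, a finite $f$-orbit, and at most two further segments. The straight segments are described by rational linear inequalities, with finitely many cases. By Fourier--Motzkin elimination, we can decide whether a piece avoiding $G$ exists. We can also compute the admissible first and last points of the $f$-orbit as finite unions of rational intervals. It remains to apply $(*)$.

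\medskip\noindent\emph{The edges along an infinite orbit are eventually periodic.}
Let $u$ and $u'$ be consecutive visits of an orbit to an edge $e$. We claim that every other edge visited both before $u$ and after $u'$ is also visited in between. If $u=u'$, the orbit is periodic by injectivity, and the claim is clear. Otherwise, the arc of the trajectory from $u$ to $u'$ and the segment of $e$ between these points form a Jordan curve. Trajectories along $f$-orbits are unique in both directions of time, and $e$ can be crossed in one direction only. As in the Poincar\'e--Bendixson theorem, the parts of the trajectory before $u$ and after $u'$ therefore lie on different sides of the curve. An edge not visited in between is connected and disjoint from the curve, so it meets at most one of these parts. This proves the claim.

Suppose that an infinite orbit visits exactly $r$ edges infinitely often. From some point on, it visits only these, and any two visits to the same edge are separated by visits to the other $r-1$. Then any $r$ consecutive edges are distinct, so the sequence of edges eventually has period $r$.

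\medskip\noindent\emph{Single orbits.}
Besides points $u$, we consider the \emph{germs} $u^+$ and $u^-$. They stand for all points of an edge that are sufficiently close to $u$ on one side, where $u$ may be an end of the edge. A germ lies either inside or outside a given interval, and branches map germs to germs. Every finite part of the orbit of a germ has the same edges as the orbit of some point. So the preceding paragraphs apply to germs too.

We can decide whether the orbit of a rational point or germ meets $J$. Compute the orbit, and in parallel test all guesses of the form ``the edges have period $r$ from index $k$ on''. Under such a guess, the orbit from index $k$ on splits into $2r$ subsequences. Each is an orbit of the square of a non-constant rational affine map, and such a square is increasing. So each subsequence is constant, or strictly monotone with a computable limit in $\mathbb Q\cup\{\pm\infty\}$. We can therefore compute an index after which its position relative to the ends of $J$ and of the branch domains no longer changes. This decides whether the guess is correct and, if it is, whether $J$ is met. The procedure terminates, since the orbit is finite or some guess is correct. The same applies to $f^{-1}$ and $I$.

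\medskip\noindent\emph{Proof of $(*)$.}
Let $F$ be the finite set of ends of $I$, of $J$ and of the branch domains. Suppose that the answer is positive, and fix $k$ and the sequence of branches used. The corresponding solutions form a non-empty interval, namely the intersection of $I$ with affine preimages of $J$ and of these branch domains. Its left end $u$ is an end of one of the intersected intervals, and $u$ or $u^+$ is a solution. On its way from $I$ to $J$, this solution passes through a point of $F$ or a germ at such a point.

Hence one of these finitely many points and germs has an $f^{-1}$-orbit that meets $I$ and an $f$-orbit that meets $J$. Conversely, any point or germ with this property yields a solution. We have just seen that the property is decidable.\hfill$\blacksquare$
\end{proof}

A gene with a single level has no effect on the motion of the other genes and can be projected away. So reachability of a discrete state is decidable whenever at most two genes have more than one level. In particular, neither Boolean gene in Corollary \ref{cor:three} can be replaced by a gene with one level.

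\section{Conclusion and Further Questions}

Reachability in rational HGRNs with $N$ genes is decidable exactly for $N\le2$, and it is undecidable for induced networks. The undecidability does not come from sliding, indeterminism or self-regulation, since the simulations of Theorems \ref{thm:three} and \ref{thm:ind} use none of them. We leave the following questions open:

\begin{description}
\item[1.)] Is reachability decidable for three genes if all of them are Boolean?
\item[2.)] What is the least number of genes for which reachability in induced HGRNs is undecidable?
\item[3.)] Our simulations depend on exact values of the celerities. Is there a non-empty open set of celerity functions whose networks all simulate a universal machine?
\end{description}

\end{document}
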